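# What Multi-Scale Complexity Measures: Curvature, Flatness, and Dimension in Denoising Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

How much non-log-concavity must a diffusion model work through, and which feature of the data is responsible? Liang, Dharmakeerthi and Koriyama quantify denoising difficulty by the tail of the top eigenvalue of the posterior covariance. We identify the geometry that this tail measures. For every probability measure on $\mathbb R^d$ and every range of noise levels, the accumulated squared excess of that eigenvalue over one is comparable to the accumulated squared Wasserstein distance from the measure to its best-fitting planes. The constants, one additive and one multiplicative, depend only on $d$. No density, doubling or moment condition is needed, and the dimension of the planes may vary with location and scale. In particular, positive curvature in the worst direction controls the whole spectrum of the denoiser. It also bounds how often the apparent dimension changes, and the error in reading dimension from that spectrum. Finite total complexity forces the manifold hypothesis.

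## 1 Introduction

Diffusion models remove Gaussian noise one signal-to-noise ratio (SNR) at a time. Let $X\sim\mu$ and $Y_r=rX+Z$, with $Z\sim\mathcal N(0,I_d)$ independent of $X$. The Jacobian of the optimal denoiser of $rX$ is
$$A_r(y)=\operatorname{Cov}[rX\mid Y_r=y]=I_d+\nabla^2\log p_{Y_r}(y).$$
Write $L_r(y)=\|A_r(y)\|$, $\mathbf A_r=A_r(Y_r)$ and $\mathbf L_r=L_r(Y_r)$. Log-concavity fails exactly where $L_r>1$.

Liang, Dharmakeerthi and Koriyama [LDK] introduced the survival function and multi-scale complexity
$$s_r(u)=\mathbb P(\mathbf L_r>u),\qquad h_\mu(\delta,r)=\int_{1-\delta}^\infty s_r(u)\,du .$$
They bound the growth rate of a small Wasserstein perturbation under diffusing and then denoising by $Mh_\mu(\delta,r)-\delta$ per unit of $\log r$. Here $M$ measures how concentrated the perturbation is. They compute the tail for several laws on the line, but leave open what makes it heavy or light for a general $\mu$. This paper answers that question.

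**Three Complexities: Curvature, Spectrum, and Transport.** Let $\rho^{x,r}$ be the law of $r(X-x)$ given $Y_r=rx$. This is $\mu$ seen through a Gaussian window of width $1/r$ at $x$, and magnified. If $\mu$ were uniform on a plane through $x$, we would see $\gamma_P=\mathcal N(0,P)$, with $P$ an orthogonal projection. Define the flatness coefficient
$$w(x,r)=\min_P W_1(\rho^{x,r},\gamma_P),$$
where $P$ ranges over orthogonal projections of all ranks $0,\dots,d$.

Put $\varphi(\lambda)=\min\{\lambda,1\}(1-\lambda)^2$, which vanishes only at $0$ and $1$. For an interval $I\subset(0,\infty)$, define
$$\mathcal K(I)=\int_I\mathbb E(\mathbf L_r-1)_+^2\,\frac{dr}r=2\int_I\int_1^\infty(u-1)s_r(u)\,du\,\frac{dr}r,$$
$$\mathcal S(I)=\int_I\mathbb E\operatorname{tr}\varphi(\mathbf A_r)\,\frac{dr}r,\qquad \mathcal W(I)=\int_I\int w(x,r)^2\,d\mu(x)\,\frac{dr}r .$$

**Theorem 1 (Curvature and Flatness).** *There are constants $C_d,C_d'$ such that, for every Borel probability measure $\mu$ on $\mathbb R^d$ and every interval $I\subset(0,\infty)$,*
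$$\mathcal K(I)\ \le\ \mathcal S(I)\ \le\ C_d\,(1+\mathcal W(I))\ \le\ C_d'\,(1+\mathcal K(I)).$$

**Why Positive Curvature Suffices.** The last inequality is the main one. The functional $\mathcal K$ sees only one eigenvalue, ignores it when it is below one, and vanishes for every log-concave measure. Three mechanisms make it sufficient nonetheless.

- *Jumps.* A light cluster near a heavy one stays hidden until the posterior jumps to it. The jump costs curvature proportional to the logarithm of the mass ratio.
- *Changes of dimension.* Where positive curvature is negligible, $\mu$ resembles a log-concave measure. Under magnification at a point of its support, such a measure can leave a flat state only toward a higher dimension.
- *Small oscillations.* Near a plane, log-concavity on both sides forbids bending. It also makes the density perturbation concave, and a concave function of sublinear growth is constant.

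**Scope.** The constants come from compactness and are not explicit. Dependence on $d$ is unavoidable (Example 1). The theorem concerns the second moment of the tail. For the first moment $h=h_\mu(0,r)$, the bound $\mathbf L_r\le\mathbb E[|Z|^2\mid Y_r]$ gives $\mathbb Ee^{\mathbf L_r/4}\le2^{d/2}$, and hence
$$h^2\le\mathbb E(\mathbf L_r-1)_+^2\le uh+C_de^{-u/8}\qquad\text{for all }u>0.\tag{1}$$
We make no claim about global stability of samplers.

### 1.1 Preliminaries and Notations

Constants $c,C$ depend only on $d$ unless subscripted. Balls are open, and matrix norms are operator norms. We write $\mathcal L_V$ for Lebesgue measure on a subspace $V$, with $\mathcal L_{\{0\}}=\delta_0$. For a signed measure $\sigma$, let $\|\sigma\|_B$ be the supremum of $\int\phi\,d\sigma$ over 1-Lipschitz $\phi$ supported in $B$.

Let $w^k$ be the minimum defining $w$, restricted to rank $k$. Put $w_j(x)=w(x,2^j)$, similarly $w_j^k$, and $\bar w_j=\min\{w_j,1\}$. These definitions extend to any nonzero measure $\nu$ for which
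$$p_\nu(x,r)=\int e^{-r^2|y-x|^2/2}\,d\nu(y)$$
is always finite, and we then add a subscript $\nu$. Testing with $|\langle e,\cdot\rangle|$, and coupling $PZ$ with $P'Z$, gives
$$c\|P-P'\|\le W_1(\gamma_P,\gamma_{P'})\le C\|P-P'\|.\tag{2}$$
Projections of different ranks are at distance one.

We use two standard facts.

- *Log-concave measures* [Bo]. Weak limits of log-concave probability measures are log-concave. A log-concave measure has a log-concave density on the affine hull of its support.
- *Stochastic localization* [El]. Let $\mathcal F_t$ be the filtration of $tX+B_t$, with $B$ a Brownian motion, and let $\Gamma_t=\operatorname{Cov}[X\mid\mathcal F_t]$. Then $t\Gamma_t$ has the law of $\mathbf A_{\sqrt t}$. For $t\ge t_0>0$,
$$\operatorname{tr}\Gamma_t+\int_{t_0}^t\operatorname{tr}\Gamma_s^2\,ds\quad\text{is a martingale.}\tag{3}$$

### 1.2 Related Work

Small-noise analyses of denoisers usually start from a given geometry. Stanczuk et al. [SBDS] estimate the dimension of a data manifold from the score. Brosse and Dalalyan [BD] expand the score and its Hessian near manifolds with corners. Wu and Verdú [WV] study the limit of $\mathbb E\operatorname{tr}\mathbf A_r$, including for Cantor inputs. Theorem 1 instead derives geometry from curvature, at finite resolution.

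In form, it resembles the traveling salesman theorems of Jones [Jo] and Azzam and Schul [AS]. Our $w$ is a Gaussian variant of Tolsa's $\alpha$-numbers [To1]. Almost-everywhere square summability of transport coefficients characterizes rectifiability in a prescribed dimension, under pointwise doubling [To2, ATT] or without it [Da].

The closest analytic criteria use smoothed densities [CGLT, Le] or regularized distances [DEM]. Their quantitative forms assume Ahlfors regularity and control deviations of both signs. Our estimate uses one sign and applies to arbitrary measures. Its proof borrows blow-up arguments in the style of Preiss [Pr] and De Giorgi's method of linearization by contradiction.

## 2 Posteriors across Scales: Tails and Tangent Planes

Until the proof of Theorem 1 is complete, fix $J=\{j_0,\dots,j_1\}$ and $I=[2^{j_0},2^{j_1+1}]$, and drop $I$ from the notation. Set
$$\mathcal W^*=\sum_{j\in J}\int w_j^2\,d\mu,\qquad T_\delta=\sum_{j\in J}\mu\{w_j>\delta\}.$$

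### 2.1 Tails

For $x\in\operatorname{supp}\mu$, we record failures of doubling by
$$D_j(x)=\log\frac{\mu(B(x,2^{2-j}))}{\mu(B(x,2^{-j}))},\qquad\Sigma(b)=\sum_{j\in J}\int D_j\mathbf 1\{D_j>b\}\,d\mu .$$
Directly from the definition,
$$\rho^{x,r}(B(0,u))\le e^{8u^2-D_j(x)},\qquad u=r2^{-j}.\tag{4}$$
Taking $u=1$, we can fix $b_0\ge1024d$ and a small $\delta_0>0$, depending only on $d$, such that $D_j>b_0$ implies $w_j>\delta_0$. Define
$$Q_i=\sum_{j\in\mathbb Z}4^{i-j}\mathbf 1\{D_j>\max(b_0,4^{i-j}/2)\},\qquad\Pi_jg(x)=\mathbb E[g(X)\mid Y_{2^j}=2^jx].$$

**Proposition 1 (Tails).**

*(a) We have $\int e^{D_j}d\mu\le C$, and $\Pi_j$ has norm at most $C$ on $L^2(\mu)$. If $R\ge1$ and $\mu(F\cap B(x,R\sigma))\ge\theta\mu(B(x,\sigma))$ for all $x\in E$, then $\mu(E)\le CR^d\mu(F)/\theta$.*

*(b) Let $r\in[2^i,2^{i+1}]$, $v\ge16|z|$ and $\xi=r(X-x)$. Then*
$$\mathbb E\big[|\xi|^2\mathbf 1\{|\xi|\ge v\}\mid Y_r=rx+z\big]\le C\big(e^{-cv^2}+Q_i(x)\big).$$
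*In particular, $w(x,r)^2\le C(1+Q_i(x))$.*

*(c) We have $\int Q_i\,d\mu\le C$, and*
$$\sum_{i\in J}\int Q_i\,d\mu\le C(1+\Sigma(b_0)),\qquad\Sigma(b_0)\le C(1+\mathcal W^*).$$

Together with $\mathbb E\mathbf L_r^2\le\mathbb E|Z|^4$, this shows that one octave contributes at most $C$ to each of our sums and integrals. Shifting $J$ by $m$ therefore costs at most $C|m|$. We use this freely.

### 2.2 Tangent Planes

Let $P_j(x)$ be a measurable choice of minimizer for $w_j(x)$, with rank $k$ and range $V$. Let $\mu_{x,j}$ be the image of $\mu$ under $y\mapsto2^j(y-x)$, normalized so that $\int e^{-|\xi|^2/2}d\mu_{x,j}=(2\pi)^{k/2}$.

**Proposition 2 (Tangent Planes).** *We have $\|P_{j+1}(x)-P_j(x)\|\le C\bar w_j(x)$. There is also $c_0\in(0,1)$ such that, if $\Theta=\sum_{m=0}^Mw_{j-m}(x)\le c_0$, then*
$$\|\mu_{x,j}-\mathcal L_V\|_{B(0,2^M)}\le C2^{M(k+1)}\Theta,\tag{5}$$
*and whenever $\xi=2^j(x'-x)$ satisfies $|\xi|\le2^{M-1}$,*
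$$\operatorname{dist}(\xi,V)\le C2^M\big(\Theta+\bar w_{j-M+1}(x')\big).\tag{6}$$

## 3 From Flatness to Curvature

**Theorem 2 (Flatness Controls the Spectrum).** $\mathcal S\le C(1+\mathcal W^*)$.

Near a plane, this is a perturbation estimate. The difficulty comes from rare observations with very large posterior covariance. Such episodes are short, and we exploit this by stopping the martingale (3) when one begins.

## 4 From Curvature to Flatness: Beyond Log-Concavity

### 4.1 Jumps and Changes of Dimension

We first charge large mass ratios to curvature, up to a small multiple of the number of non-flat scales.

**Proposition 3 (Jumps).** *There is $b_1\ge2b_0$, depending only on $d$, such that for all $b\ge b_1$,*
$$\Sigma(b)\le Cb^{-1}T_{\delta_0}+C(1+\mathcal K).$$

An induction on dimension then bounds that number.

**Proposition 4 (Few Scales Are Far from Flat).** *For every $\delta>0$, $T_\delta\le C_\delta(1+\mathcal K)$. Moreover, $\Sigma(b_0)\le C(1+\mathcal K)$.*

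### 4.2 Small Oscillations: Refined Analysis

Call $(x,j)$ *$b$-tame* if $x\in\operatorname{supp}\mu$ and $D_{j+i}(x)\le b+|i|$ for all $i\in\mathbb Z$. Localize the integrated tail by
$$h_j(x)=\int_{2^j}^{2^{j+1}}\mathbb E\big(L_r(rx+Z)-1\big)_+\frac{dr}r .$$
Cauchy–Schwarz gives $\sum_{j\in J}\int h_j^2\,d\mu\le\mathcal K$.

**Proposition 5 (Linearization).** *For each $\varepsilon\in(0,1)$ there are positive integers $l,N$, depending only on $d$ and $\varepsilon$, such that at every $b_0$-tame $(x,j)$,*
$$\bar w_j\le\varepsilon\Big(\sum_{m\ge1}2^{-m/2}\bar w_{j-m}+\bar w_{j+l}+\Pi_j\bar w_{j+l}\Big)+N\Big(h_j+\bar w_j^2+\Pi_j(\bar w_{j+l}^2)\Big).$$

Summing over scales gives the converse of Theorem 2.

**Theorem 3 (Curvature Controls Flatness).** $\mathcal W^*\le C(1+\mathcal K)$.

### 4.3 Consequences: Survival Function, Dimension, and Manifolds

The tail of the survival function above one constrains its shape below one.

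**Corollary 1 (Survival Function).** *For every interval $I$,*
$$\int_I\ \sup_{0\le\delta\le1}\big|h_\mu(\delta,r)-\delta\,s_r(\tfrac12)\big|^2\,\frac{dr}r\le C(1+\mathcal K(I)).$$

The contraction rate $\sup_\delta[\delta-Mh_\mu(\delta,r)]$ of [LDK] thus equals $(1-Ms_r(\frac12))_+$, up to an error of norm at most $CM(1+\mathcal K)^{1/2}$ in $L^2(dr/r)$.

**Corollary 2 (Dimension).** *The expected number of $j\in J$ with $\operatorname{rank}P_{j+1}(X)\ne\operatorname{rank}P_j(X)$ is at most $C(1+\mathcal K)$. Let $\mathbf k_r$ count the eigenvalues of $\mathbf A_r$ above $\frac12$. If $\mu$ has a finite second moment, then the mutual information satisfies*
$$\Big|\mathrm I(X;Y_{r_1})-\mathrm I(X;Y_{r_0})-\int_{r_0}^{r_1}\mathbb E\,\mathbf k_r\,\frac{dr}r\Big|\le C\big(1+\mathcal K([r_0,r_1])\big).$$

Counting large eigenvalues therefore estimates the information dimension over a range of scales, with an error controlled by the complexity per octave.

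A measure is *$k$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many Lipschitz images of $\mathbb R^k$. For $k=0$ this means atomic.

**Corollary 3 (Manifold Hypothesis).** *If $\mathcal K([1,\infty))<\infty$, then $\mu=\mu_0+\dots+\mu_d$, with each $\mu_k$ $k$-rectifiable.*

## 5 Examples

### 5.1 Warm-Up: Log-Concave

**Example 1.** A log-concave $\mu$ has $\mathcal K=0$. Hence $\mathcal W((0,\infty))\le C$, however anisotropic $\mu$ is. For the standard Gaussian, $\mathbf A_r=\frac{r^2}{1+r^2}I_d$ and $\mathcal S((0,\infty))=d/4$. So an additive constant growing with $d$ is necessary.

### 5.2 Beyond Log-Concavity

**Example 2 (Fractional Dimension).** Suppose $\mu(B(x,\sigma))\asymp\sigma^s$ for $x\in\operatorname{supp}\mu$ and $1/R\le\sigma\le1$, where $s\notin\mathbb Z$. Constants here may depend on $s$ and on this comparison. Then $p_\mu(x,r)\asymp r^{-s}$ on $[1,R]$. For $t>1$ and the optimal rank $k$, we also have
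$$\frac{p_\mu(x,tr)}{p_\mu(x,r)}=\int e^{-(t^2-1)|\xi|^2/2}d\rho^{x,r}=t^{-k}+O(t\,w(x,r)).$$
A large fixed $t$ forces $w\ge c$ for $1\le r\le R/t$. By Theorem 1 and (1), both $\mathcal K([1,R])$ and $\int_1^Rh_\mu(0,r)\,dr/r$ are at least $c\log R-C$. A positive fraction of all scales are bottlenecks.

**Example 3 (Light Atoms).** Put mass proportional to $1/(n\log^2n)$ at $8^{-n}$, for $n\ge2$. Then $D_{3n+1}(8^{-n})\ge\log n-C$, and Proposition 4 gives $\mathcal K([1,\infty))=\infty$. Finite complexity is thus strictly stronger than rectifiability.

**Example 4 (Point Mass and Gaussian).** For $\mu=\frac12\delta_0+\frac12\mathcal N(0,1)$, [LDK, Example 5] conjecture that $\inf_{0<\delta\le1}h_\mu(\delta,r)/\delta\to\frac12$. Corollary 1 explains the step shape behind this, and a direct computation confirms the limit.

Let $\beta=r^2/(1+r^2)$. The posterior probability $q$ of the Gaussian component has odds $(1+r^2)^{-1/2}e^{\beta y^2/2}$, and
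$$L_r(y)=q\beta+q(1-q)\beta^2y^2 .$$
Hence $h_\mu(1,r)=\frac\beta2+\frac{\beta^2}2\mathbb E[q(Z)Z^2]\to\frac12$.

For large $r$ we have $L_r\ge\beta$ on $\{|y|\ge\sqrt r\}$. So $h_\mu(\delta,r)\ge(\delta-r^{-2})(\frac12-o(1))$, which settles $\delta\ge r^{-3/2}$.

The set $\{\frac14\le q\le\frac34\}$ has length of order $(\log r)^{-1/2}$. On it, $L_r-1\ge c\log r$ and $p_{Y_r}\ge c/r$. So $h_\mu(0,r)\ge c/r$, which settles $\delta<r^{-3/2}$.

## References

[AS] J. Azzam, R. Schul. An analyst's traveling salesman theorem for sets of dimension larger than one. *Math. Ann.*, 2018.

[ATT] J. Azzam, X. Tolsa, T. Toro. Characterization of rectifiable measures in terms of α-numbers. *Trans. AMS*, 2020. arXiv:1808.07661.

[Bo] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

[BD] N. Brosse, A. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514.

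[CGLT] V. Chousionis, J. Garnett, T. Le, X. Tolsa. Square functions and uniform rectifiability. arXiv:1401.3382.

[Da] D. Dąbrowski. Sufficient condition for rectifiability involving Wasserstein distance $W_2$. arXiv:1904.11004.

[DEM] G. David, M. Engelstein, S. Mayboroda. Square functions, non-tangential limits and harmonic measure in co-dimensions larger than one. arXiv:1808.08882.

[El] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[GSV] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[Hö] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer.

[Jo] P. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 1990.

[Le] T. Le. Square functions and rectifiability under monotone transformations of the density. arXiv:2608.30166.

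[LDK] T. Liang, K. Dharmakeerthi, T. Koriyama. Denoising diffusions with optimal transport: localization, curvature, and multi-scale complexity. *TMLR*, 2026. arXiv:2411.01629.

[Pr] D. Preiss. Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. Math.*, 1987.

[SBDS] J. Stanczuk, G. Batzolis, T. Deveney, C.-B. Schönlieb. Diffusion models encode the intrinsic dimension of data manifolds. *ICML*, 2024.

[To1] X. Tolsa. Uniform rectifiability, Calderón–Zygmund operators with odd kernel, and quasiorthogonality. *Proc. LMS*, 2009.

[To2] X. Tolsa. Characterization of n-rectifiability in terms of Jones' square function: Part I. arXiv:1501.01569.

[WV] Y. Wu, S. Verdú. MMSE dimension. *IEEE Trans. Inf. Theory*, 2011.

## Appendix A: Proofs

Section A.1 proves the preparatory estimates, and Section A.2 proves Theorem 2. Section A.3 proves the converse, Theorem 1 and the corollaries.

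### A.1 Proofs for Section 2

**Proof of Proposition 1.** (a) Splitting a ball into $CR^d$ sets of diameter less than $\sigma$ gives
$$\int_{B(y,R\sigma)}\frac{d\mu(x)}{\mu(B(x,\sigma))}\le CR^d .$$
The first and third claims follow by Fubini. For the second, use $(\Pi_jg)^2\le\Pi_j(g^2)$ and $p_\mu(x,2^j)\ge c\mu(B(x,2^{-j}))$. Then apply Fubini and sum the Gaussian kernel over annuli.

(b) Put $u=r2^{-j}$. An annulus $\{2u\le|\xi|<4u\}$ meeting $\{|\xi|\ge v\}$ has $u\ge4|z|$. Comparison with $\{|\xi|<u\}$ bounds its posterior mass by
$$\exp\big(D_j-\tfrac12(\tfrac74u)^2+\tfrac12(\tfrac54u)^2\big)=e^{D_j-3u^2/4}.$$
This is at most $e^{b_0-u^2/4}$ unless $j$ contributes to $Q_i$. In that case, bound the mass by one. Now sum over $j$.

(c) The first claim follows from the exponential moment in (a).

An index $j$ contributes at most $3D_j\mathbf 1\{D_j>b_0\}$ to $\sum_{i\in J}Q_i$. If $j>j_1$, it contributes at most $C4^{j_1-j}$. If $j<j_0$, it contributes nothing unless $D_j>4^{j_0-j}/2$. With (a), this proves the second claim.

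If $D_j>b_0$, let $i$ be the largest integer with $u=2^{i-j}\le\sqrt{D_j}/4$. Then $u\ge4\sqrt d$ and $D_j\le64u^2$. By (4), $w_i\ge u/2-\sqrt d\ge u/4$. The indices $j$ assigned to one $i$ have distinct dyadic values $u\le4w_i$, so their $D_j$ sum to at most $Cw_i^2$. Indices $j\in J$ assigned to $i>j_1$ have $D_j\ge4^{j_1-j}$. By (a), they contribute at most $C$ after integration. ∎

**Proof of Proposition 2.** Suppose $\theta=W_1(\rho^{x,r},\gamma_P)\le c$, with $P$ of rank $k$. Let $x'=x+a/(2r)$, with $|a|\le1$. For $g(\xi)=e^{|\xi|^2/2-|2\xi-a|^2/2}$,
$$\int\phi\,d\rho^{x',2r}=\frac{\int\phi(2\xi-a)g\,d\rho^{x,r}}{\int g\,d\rho^{x,r}} .$$
Both integrands are $C$-Lipschitz when $\phi$ is 1-Lipschitz and $\phi(0)=0$. Therefore, with $P^\perp=I_d-P$,
$$W_1\big(\rho^{x',2r},\mathcal N(-P^\perp a,P)\big)\le C\theta,\qquad\frac{p_\mu(x,2r)}{p_\mu(x,r)}=2^{-k}+O(\theta).\tag{7}$$
With $a=0$, (2) and (7) give the first claim. That claim is trivial if $w_j>c$.

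If $\Theta\le c_0$, it follows that $P_{j-M},\dots,P_j$ all have rank $k$, and that $\|P_{j-M}-P_j\|\le C\Theta$. Also
$$\beta:=2^{-kM}p_\mu(x,2^{j-M})/p_\mu(x,2^j)=1+O(\Theta).$$
For a test function $\phi$ in (5), the function $\psi(\xi)=2^{-M}\phi(2^M\xi)e^{|\xi|^2/2}$ is bounded by $C$ and $C$-Lipschitz. We have
$$\int\phi\,d(\mu_{x,j}-\mathcal L_V)=(2\pi)^{k/2}2^{M(k+1)}\Big(\beta\int\psi\,d\rho^{x,2^{j-M}}-\int\psi\,d\gamma_{P_j}\Big),$$
which proves (5).

For (6), apply (7) with $r=2^{j-M}$ and $a=2^{1-M}\xi$. The mean of $\rho^{x',2r}$ has norm at most $w_{j-M+1}(x')$. Since $|a|\le1$, we get $|P_{j-M}^\perp a|\le C\Theta+\bar w_{j-M+1}(x')$. Finally, replace $P_{j-M}$ by $P_j$. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 2.** Let $\kappa_j=\sum_{m\ge0}2^{-m}\bar w_{j-m}$, so that $\sum_{j\in J}\int\kappa_j^2\,d\mu\le C(1+\mathcal W^*)$. By Proposition 1(c) and scaling, it suffices to prove
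$$\int_1^2\mathbb E\operatorname{tr}\varphi(\mathbf A_r)\frac{dr}r\le C\mathcal E,\qquad\mathcal E=\int(\kappa^2+Q_0)\,d\mu,\quad\kappa=\kappa_0 .$$
We may assume $\kappa>0$ everywhere, since otherwise $\mu$ is a point mass.

*Step 1: two posterior samples.* Let $\tau\in[1,4]$ be an $\mathcal F_t$-stopping time. Put $r=\sqrt\tau$, $Z=B_\tau/r$ and $A=\tau\Gamma_\tau$. Given $\mathcal F_\tau$, let $X'$ be an independent copy of $X$. Set
$$\xi=X'-X,\qquad H=1+|Z|+|Z-r\xi|.$$
Then $H$ is symmetric in the two samples, and $r|\xi|\le H$.

The variable $|Z|$ is at most $\sup_{t\le4}|B_t|$, which is independent of $X$. Split according to whether $r|\xi|\ge16|Z|+1$, and use Proposition 1(b). This gives
$$\mathbb E[H^2\mathbf 1\{H\ge v\}\mid X]\le C\big(e^{-cv_+^2}+Q_0(X)\big).\tag{8}$$
For a small constant $c_1$, fixed below, define
$$R(x)=c_1\log\frac1{\kappa(x)},\qquad\mathcal B=\{H\ge\min(R(X),R(X'))\},\qquad\Xi=\mathbb E[H^2\mathbf 1_{\mathcal B}\mid X,\mathcal F_\tau].$$
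Since $e^{-cR_+^2}\le C\kappa^2$, symmetry and (8) give $\mathbb E\,\Xi\le C\mathcal E$.

*Step 2: normal directions.* Let $P=P_0(X)$, with range $V$. Off $\mathcal B$, both $\kappa(X)$ and $\kappa(X')$ are below $e^{-H/c_1}$. For small $c_1$, we may apply (6) with $2H\le2^M\le4H$ and obtain
$$|P^\perp\xi|\le CH^2(\kappa(X)+\kappa(X'))\le1.\tag{9}$$
Integrating (8) against $2v\,dv$ gives $\mathbb E[H^4\mathbf 1\{H<R(X)\}\mid X]\le C(1+R_+^2Q_0)(X)$. Also $\kappa R_+\le C$. By symmetry,
$$\mathbb E\operatorname{tr}(P^\perp A)\le4\,\mathbb E|P^\perp\xi|^2\le C\mathcal E.\tag{10}$$

*Step 3: the full covariance.* We claim that
$$\|A-P\|\le\min\{1,C\kappa(X)e^{C|Z|}\}+C\Xi.\tag{11}$$
Condition on $X=x$ and $\mathcal F_\tau$, and write $Z=z$ and $\kappa=\kappa(x)$. If $1+|z|\ge R(x)$, then $\mathcal B$ always holds and $\|A-P\|\le C\Xi$.

Otherwise, take a $C$-Lipschitz cutoff $\zeta$ with values in $[0,1]$. Let it equal one on $\{|P^\perp\xi|\le1,\ |\xi|\le\kappa^{-1/2}\}$ and vanish outside twice that set. The conditional law $\pi$ of $\xi$ is proportional to $G\mu_{x,0}$, where
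$$G(\xi)=\exp\big(-\tfrac12|P(r\xi-z)|^2+r\langle P^\perp z,\xi\rangle-\tfrac12r^2|P^\perp\xi|^2\big).$$

Let $q$ be a monomial of degree at most two in $\eta=r\xi-Pz$. Then $\zeta qG$ and its gradient are bounded by $Ce^{C|z|-|\xi|}$. By (5), $\|\mu_{x,0}-\mathcal L_V\|_{B(0,v)}\le Cv^{k+2}\kappa$ for $1\le v\le4\kappa^{-1/2}$. A dyadic partition of unity yields
$$\int\zeta qG\,d\mu_{x,0}=\int qG\,d\mathcal L_V+O(\kappa e^{C|z|}).$$
These constants do not depend on $c_1$, so a small $c_1$ makes the error as small as we wish. Also $\int G\,d\mathcal L_V\asymp1$. Under the normalization of $\zeta\pi$, the vector $\eta$ thus has mean $O(\kappa e^{C|z|})$ and second moment $P+O(\kappa e^{C|z|})$.

By (9), $\{\zeta<1\}\subset\mathcal B$. Hence $\int(1-\zeta)(1+|\eta|^2)\,d\pi\le C\Xi$. Adding the two parts proves (11).

*Step 4: conclusion.* On $\{\|A\|\le3\}$, we have
$$\operatorname{tr}\varphi(A)\le C\|A-P\|^2+C\operatorname{tr}(P^\perp A)\le C\big(\kappa(X)^2e^{C|Z|}+\Xi+\operatorname{tr}(P^\perp A)\big).$$
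The first inequality uses Weyl's inequality for the top $k$ eigenvalues and Ky Fan's for the others. With deterministic $\tau$, the expectation is at most $C\mathcal E$ by Step 1 and (10).

On $\{\|A\|>3\}$, we have $\operatorname{tr}\varphi(A)\le C\operatorname{tr}A^2$. Now let $\tau$ be the first $t\in[1,4]$ with $\|t\Gamma_t\|\ge3$, or $4$ if there is none. By (3), the remaining contribution is at most
$$C\,\mathbb E\int_\tau^4\operatorname{tr}\Gamma_t^2\,dt\le C\,\mathbb E[\operatorname{tr}\Gamma_\tau;\ \tau<4].$$
On $\{\tau<4\}$, (11) gives $3\le\|A\|\le2+C\Xi$, so $\|A\|\le3C\Xi$. This contribution is also at most $C\mathcal E$. ∎

### A.3 Proofs for Section 4

**Proof of Proposition 3.** Call a pair $(x,j)$ with $D_j(x)>b$ *isolated* if
$$\mu(B(x,2^{-j-3}))\ge b^{-2}\mu(B(x,2^{-j-1})).$$

*Pairs that are not isolated.* Every $y\in\operatorname{supp}\mu\cap B(x,2^{-j-1})$ satisfies $D_{j-1}(y)+D_{j+1}(y)\ge D_j(x)$. For $t\ge b$, Proposition 1(a) gives
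$$\mu\{D_j>t,\ \text{not isolated}\}\le Cb^{-2}\big(\mu\{D_{j-1}>t/2\}+\mu\{D_{j+1}>t/2\}\big).$$
By the layer-cake formula, these pairs contribute to $\Sigma(b)$ at most
$$Cb^{-2}(1+\Sigma(b/2))\le Cb^{-2}(1+\Sigma(b)+bT_{\delta_0}).\tag{12}$$

*Isolated pairs.* Fix $|z|\le1$. Let $\pi_r$ be the law of $X$ given $Y_r=rx+z$. Write $\xi=r(X-x)$, $u_j=r2^{-j}$ and $L=L_r(rx+z)$. The events
$$U=\{|\xi|<u_j/4\},\qquad O=\{|\xi|\ge u_j/2\}$$
do not depend on $r$. Consider only $r$ with $u_j\ge\sqrt{D_j}/5$. Comparison with $\{|\xi|<u_j/8\}$ shows that the shell between $U$ and $O$ has posterior mass at most $b^2e^{u_j-3u_j^2/128}$. This is at most $\frac12$ if $b_1$ is large.

Let $\Lambda_j(r)=\log(\pi_r(U)/\pi_r(O))$. At $u_j=\sqrt{D_j}/5$,
$$\Lambda_j\le5u_j+8u_j^2-\log(e^{D_j}-1)<-1 .$$
Differentiation gives
$$r\Lambda_j'=\mathbb E_{\pi_r}[\langle z,\xi\rangle-|\xi|^2\mid U]-\mathbb E_{\pi_r}[\langle z,\xi\rangle-|\xi|^2\mid O].$$
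So $|r\Lambda_j'|\le Cv$, where $v=\mathbb E_{\pi_r}[|\xi|^2\mid O]\ge u_j^2/4$.

When $|\Lambda_j|\le1$, both events have probability at least $\frac18$. Points $\xi$ of $O$ and $\xi'$ of $U$ satisfy $|\xi-\xi'|\ge|\xi|/2$, so $L\ge cv$. At such $r$, therefore, $|r\Lambda_j'|\le CL$, $u_j^2\le CL$ and $L\ge2$.

Put $r_1=2^{j_1+1}$ and $v_j=r_12^{-j}$. Call $(x,z,j)$ *late* if $v_j<\sqrt{D_j}/5$ or $\Lambda_j(r_1)<1$. If $j\in J$ and the triple is not late, then $\Lambda_j$ crosses $[-1,1]$ within $I$, at values of $r$ where $D_j\le25u_j^2$. Hence
$$D_j\le C\int_Iu_j^2L\,\mathbf 1\{u_j^2\le CL,\ L\ge2\}\frac{dr}r .$$
Summing the geometric series in $j$ gives at most $C\int_I(L-1)_+^2\,dr/r$. Integration over $x$ and $|z|\le1$ against $\mu\otimes\mathcal N(0,I_d)$ gives at most $C\mathcal K$.

A late triple has $D_j>25v_j^2$ or $\mathbb E_{\pi_{r_1}}|\xi|^2\ge v_j^2/32$. The latter moment has mean $2\mathbb E\operatorname{tr}\mathbf A_{r_1}\le2d$. So lateness has probability at most $Cv_j^{-2}$. By Cauchy–Schwarz, late triples contribute at most $\sum_{j\le j_1}C/v_j\le C$.

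Isolated pairs thus contribute at most $C(1+\mathcal K)$. Add (12) and absorb its $\Sigma(b)$ term. ∎

The next lemma shows that a flat log-concave measure stays flat unless its dimension is larger than it appears. We decrease $\delta_0$ as needed. In particular, we require Gaussians $\gamma_P$ of different ranks to be more than $2\delta_0$ apart.

**Lemma 1.** *Let $\nu=e^{-U}\mathcal L_V\ne0$, where $V$ is a subspace of dimension $m$ and $U:V\to(-\infty,\infty]$ is convex.*

*(a) If $m\le k$ and $w^k_\nu(0,1)\le\delta_0$, then $w_\nu^k(0,r)\le C/r$ for all $r\ge1$.*

*(b) At each relative interior point $a$ of the support, $w_\nu^m(a,r)\to0$ as $r\to\infty$.*

*Proof.* (a) Testing with $\operatorname{dist}(\cdot,V)$ shows that $m=k$, and that the optimal projection is within $C\delta_0$ of the projection onto $V$. The case $k=0$ is now trivial.

Normalize so that $\rho_\nu^{0,1}=e^{-|\xi|^2/2}\nu$. Take $k+1$ unit balls in $V$, centered at the vertices of a large fixed simplex, such that any choice of one point from each has the closed unit ball in its convex hull. Each ball has mass at least $c$, so it contains a point where $U\le C$. Hence $U\le C$ on the unit ball.

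On the half ball, $U\le(U(0)+C)/2$. Its mass is bounded, so $U(0)\ge-C$. Convexity now gives $U(\xi)\ge U(0)-C|\xi|$ everywhere, and $U(\xi)\le U(0)+C|\xi|$ for $|\xi|\le1$. Therefore
$$|e^{U(0)-U(\xi/r)}-1|\le Cr^{-1}|\xi|e^{C|\xi|},$$
which proves (a). The same estimate holds at an interior point $a$, with constants depending on $a$ and $\nu$. This proves (b). ∎

**Proof of Proposition 4.** An index $i$ can spoil the $b$-tameness of $(x,j)$ only if $|j-i|<D_i-b$. Using Proposition 1(a) for $i\notin J$, we get
$$\sum_{j\in J}\mu\{x:(x,j)\text{ is not }b\text{-tame}\}\le2\Sigma(b)+C.\tag{13}$$
At a tame pair, iterating the bounds on $D_{j+i}$ gives
$$\mu_{x,j}(B(0,v))\le C_be^{C_b\log^2(2v)}\quad(v\ge1),\qquad\mu_{x,j}(B(0,\sigma))\ge c_{b,\sigma}\quad(\sigma>0).\tag{14}$$
Any sequence of such measures has a subsequence converging vaguely to some $\nu$ with $0\in\operatorname{supp}\nu$. The posteriors $\rho^{a,r}$ then converge with all their moments, locally uniformly in $(a,r)$.

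Fix $\delta\le\delta_0/2$. Choose a positive integer $t$ with $C2^{-t}<\delta$, where $C$ is the constant of Lemma 1(a). For $0\le k\le d$, define
$$\mathrm{In}_j^k=\{w_j^k>\delta\ge w_{j+t}^k\},\qquad\mathrm{Out}_j^k=\{w_j^k\le\delta<w_{j+t}^k\}.$$
Also put $\mathrm{Out}_j^{-1}=\{w_j>2\delta\}$ and $o_k=\sum_{j\in J}\mu(\mathrm{Out}_j^k)$. Telescoping gives $\sum_{j\in J}\mu(\mathrm{In}_j^k)\le t+o_k$.

*Claim.* For each $b$ there is $N=N(d,b,\delta)$ with the following property. Suppose that $x\in\mathrm{Out}_j^k$ for some $k\ge-1$, that $(x,j)$ is $b$-tame, and that $h_{j+i}(x)\le1/N$ for $0\le i\le N$. Then
$$\bigcup_{m>k}\ \bigcup_{0\le i\le N}\mathrm{In}_{j+i}^m$$
contains at least a fraction $1/N$ of the mass of $B(x,2^{-j})$.

Suppose not. Take counterexamples with $N\to\infty$, a common $k$, and rescaled measures converging to $\nu$. Fatou's lemma and continuity give $\operatorname{Cov}(\rho_\nu^{a,r})\preceq I_d$ for all $a$ and all $r\ge1$. Thus $p_\nu(\cdot,r)$ is log-concave. Let $r\to\infty$ and apply [Bo] on increasing balls with $\nu$-null boundaries. It follows that $\nu$ has the form in Lemma 1, with some dimension $m$.

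If $k\ge0$, then $w_\nu^k(0,1)\le\delta\le w_\nu^k(0,2^t)$. Lemma 1(a) forces $m>k$, and the separation of ranks gives $w_\nu^m(0,1)>\delta$. Both conclusions also hold if $k=-1$.

Choose a relative interior point $a$ of the support, with $|a|<1$ and $w_\nu^m(a,1)>\delta$. By Lemma 1(b), $w_\nu^m(a,2^{nt})<\delta$ for some $n$. These strict inequalities persist on a small ball around $a$, for all late members of the sequence. Each point of that ball lies in one of $\mathrm{In}_j^m,\mathrm{In}_{j+t}^m,\dots,\mathrm{In}_{j+(n-1)t}^m$. The ball has mass bounded below, a contradiction. This proves the claim.

Combine the claim with Proposition 1(a), Chebyshev's inequality for $h_j$, (13) and Proposition 3. For all $b\ge b_1$,
$$o_k\le Cb^{-1}T_{2\delta}+C_{b,\delta}\Big(1+\mathcal K+\sum_{m>k}o_m\Big).$$
By downward induction on $k$, for every $\varepsilon>0$,
$$o_k\le\varepsilon T_{2\delta}+C_{\varepsilon,\delta}(1+\mathcal K).$$
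In the induction step, first choose $b$ with $C/b\le\varepsilon/2$. Then apply the hypothesis for $m>k$ with $\varepsilon/(2(d+1)C_{b,\delta})$.

Since $o_{-1}=T_{2\delta}<\infty$, taking $\varepsilon=\frac12$ proves the first assertion. The second follows from $\Sigma(b_0)\le\Sigma(b_1)+b_1T_{\delta_0}$. ∎

**Proof of Proposition 5.** We fix a large $R$ and then a large $l$, both specified at the end. Suppose the inequality fails with $N=n$, for every $n$.

After rescaling, rotating and passing to a subsequence, the counterexamples are measures $\mu_n$, normalized as in Section 2.2, with $(x,j)=(0,0)$ and a common plane $V$ of dimension $k$. Write $y=(y',y'')\in V\times V^\perp$, and let $\theta_n=\bar w_0(0)$. Failure implies $0<\theta_n<1/n$ and, at the origin,
$$\bar w_{-m}\le\frac{2^{m/2}\theta_n}\varepsilon,\qquad\bar w_l+\Pi_0\bar w_l\le\frac{\theta_n}\varepsilon,\qquad h_0+\Pi_0(\bar w_l^2)\le\frac{\theta_n}n.\tag{15}$$

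*Step 1: the limiting perturbation.* Put $\tau_n=(\mu_n-\mathcal L_V)/\theta_n$. By (5),
$$\|\tau_n\|_{B(0,v)}\le C\varepsilon^{-1}v^{k+3/2}\qquad\text{for }1\le v\le c\varepsilon^2\theta_n^{-2}.\tag{16}$$
For larger $v$ we have $1/\theta_n\le C\sqrt v/\varepsilon$. So (14) gives, for all $v\ge1$,
$$\|\tau_n\|_{B(0,v)}\le C\varepsilon^{-1}e^{C\log^2(2v)}.\tag{17}$$
A subsequence converges to a tempered distribution $\tau$ of order at most one, which satisfies (16) for all $v\ge1$. By (17), convergence also holds against Gaussians times polynomials or trigonometric functions, locally uniformly in their parameters.

On a compact set $F$ disjoint from $V$, the posterior means at scale $2^l$ stay away from zero, because $\mu_n\to\mathcal L_V$. Thus $\bar w_l\ge c_F$ there for large $n$, and (15) gives
$$\mu_n(F)=o(\theta_n).\tag{18}$$
Hence $\tau$ is supported on $V$. A distribution of order one supported on a subspace has the form
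$$\tau(\phi)=f(\phi|_V)+g(\nabla_{y''}\phi|_V),$$
with $f$ a scalar and $g$ a $V^\perp$-valued distribution on $V$ [Hö, Theorem 2.3.5]. Here both are tempered.

*Step 2: the perturbation is flat.* We show that $f$ is constant and $g$ is affine. This is trivial if $k=0$.

By (15), there are $r_n\in[1,2]$ with $\mathbb E(L_{r_n}(Z)-1)_+=o(\theta_n)$. We may assume $r_n\to r$. Write
$$p_{\mu_n}(\cdot,r_n)=p_{\mathcal L_V}(\cdot,r_n)+\theta_nq_n .$$
The first term is positive and constant along $V$. In $C^2_{\rm loc}$, the functions $q_n$ converge to
$$q(y)=e^{-r^2|y''|^2/2}\big(\tilde f(y')+r^2\langle y'',\tilde g(y')\rangle\big),$$
where a tilde denotes convolution on $V$ with $e^{-r^2|\cdot|^2/2}$.

For a unit vector $e\in V$, it follows that $\theta_n^{-1}\partial_e^2\log p_{\mu_n}(\cdot,r_n)$ converges locally uniformly to $\partial_e^2q/p_{\mathcal L_V}(\cdot,r)$. By the choice of $r_n$, its positive part tends to zero in $L^1_{\rm loc}$. Hence $\partial_e^2q\le0$ everywhere. Since $y''$ is arbitrary, $\tilde g$ is affine and $\tilde f$ is concave.

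For fixed $\psi\in C_c^\infty(V)$, the growth bound (16) gives $v^{-k}\int\tilde f\,\psi(\cdot/v)=O(v^{1/2})$ as $v\to\infty$. A nonconstant concave function lies below a nonconstant affine one. For a suitable $\psi\ge0$, that would make the same expression at most $C-cv$. So $\tilde f$ is constant.

Gaussian convolution is injective on tempered distributions. Thus $f$ is constant and $g$ is affine. By (16), their coefficients are at most $C/\varepsilon$.

Let $\nu_n$ be the image of $(1+\theta_nf)\mathcal L_V$ under $y'\mapsto(y',\theta_ng(y'))$. It is uniform on an affine plane $V_n$. Let $P^{(n)}$ project onto the direction of $V_n$. Then
$$\sigma_n=(\mu_n-\nu_n)/\theta_n$$
obeys (17) and tends to zero in the sense of Step 1.

*Step 3: from smooth to Lipschitz test functions.* Let $y$ range over a bounded set. We have $\rho_{\nu_n}^{y,2^l}=\mathcal N(a,P^{(n)})$, with $|a|=2^l\operatorname{dist}(y,V_n)$. Compare it with $\rho_{\mu_n}^{y,2^l}$ on the functions $\langle e,\xi\rangle$ and $\cos\langle e,\xi\rangle$, for $|e|=1$. The integrals differ by $o(\theta_n)$. Therefore, uniformly in $y$,
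$$2^l\operatorname{dist}(y,V_n)+\|P^{(n)}-P_l(y)\|\le Cw_l(y)+o(\theta_n).\tag{19}$$
The two posteriors are thus within $Cw_l(y)+o(\theta_n)$ in $W_1$. Their normalizing constants are $O(2^{-lk})$ and differ by $o(\theta_n)$. It follows that
$$\|\mu_n-\nu_n\|_{B(y,2^{-l})}\le C2^{-l(k+1)}w_l(y)+o(\theta_n).\tag{20}$$

Take a maximal $2^{-l-2}$-separated set $\{y_i\}$ in $V\cap\overline{B(0,R)}$, and put $B_i=B(y_i,2^{-l-1})$. These balls have bounded overlap, and $\mu_n(B_i)\ge c2^{-lk}$ for large $n$. Apply (20) at a point of $B_i$ where $\bar w_l$ is at most its average over $B_i$. That average tends to zero, so $w_l=\bar w_l$ at this point. By (15),
$$\limsup_n\sum_i\|\sigma_n\|_{B_i}\le C_R2^{-l}/\varepsilon .$$

Choose $\psi_i\in C_c^\infty(B_i)$ with $0\le\psi_i\le1$, $|\nabla\psi_i|\le C2^l$, and $\sum_i\psi_i=1$ near $V\cap\overline{B(0,R)}$. Decompose a 1-Lipschitz $\phi$ supported in $B(0,R)$ as
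$$\phi=\sum_i(\phi-\phi(y_i))\psi_i+\sum_i\phi(y_i)\psi_i+\phi\Big(1-\sum_i\psi_i\Big).$$
Each term of the first sum is $C$-Lipschitz and supported in $B_i$. The second sum has $\sigma_n$-integral $o(1)$ by Step 2, and so does the last term by (18). Both bounds are uniform in $\phi$. Hence $\limsup_n\|\sigma_n\|_{B(0,R)}\le C_R2^{-l}/\varepsilon$.

*Step 4: contradiction.* By the definition of $w$,
$$\theta_n\le W_1(\rho_{\mu_n}^{0,1},\rho_{\nu_n}^{0,1})+\operatorname{dist}(0,V_n).$$
For the first term, use Step 3 inside $B(0,R)$ and (17) for the Gaussian tail. The normalizing constants differ by $o(\theta_n)$. For the second term, use (19) at $y=0$ and (15). Dividing by $\theta_n$ gives
$$1\le\varepsilon^{-1}\big(C_R2^{-l}+Ce^{-cR^2}\big),$$
with constants independent of $l$ and of the sequence. Choose $R$, and then $l$, so that the right side is less than one. ∎

**Proof of Theorem 3.** Let $\alpha^2=\sum_{j\in J}\int\bar w_j^2\,d\mu$, which is finite. For any $\delta>0$,
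$$\sum_{j\in J}\int\bar w_j^4\,d\mu\le\delta^2\alpha^2+T_\delta .$$
Take the $\ell^2(J;L^2(\mu))$ norm in Proposition 5, and use $\bar w_j\le1$ at pairs that are not tame. Proposition 1(a), (13) and Proposition 4 yield
$$\alpha\le C\varepsilon\alpha+CN\delta\alpha+C_{\varepsilon,\delta}(1+\mathcal K)^{1/2}.$$
Choose $\varepsilon$ small, which fixes $N$, and then choose $\delta$ small. This gives $\alpha^2\le C(1+\mathcal K)$.

By Proposition 1(b), $w_j^2\le C(\bar w_j^2+Q_j)$. Propositions 1(c) and 4 finish the proof. ∎

**Proof of Theorem 1.** The first inequality holds because $\varphi(\lambda)\ge(\lambda-1)_+^2$.

For $I=[2^{j_0},2^{j_1+1}]$, apply Theorems 2 and 3 to the law of $tX$, for $t\in[1,2]$. This changes $\mathcal K$ and $\mathcal S$ by at most $C$. Integrating the corresponding $\mathcal W^*$ against $dt/t$ gives $\mathcal W(I)$.

Any compact interval differs from one of this form by at most two octaves. General intervals follow by monotone convergence. ∎

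**Proof of Corollary 1.** We have $h_\mu(\delta,r)=\mathbb E(\mathbf L_r-1+\delta)_+$. Replacing $\mathbf L_r$ by $\mathbf 1\{\mathbf L_r>\frac12\}$ turns this into $\delta s_r(\frac12)$. Now use $(\lambda-\mathbf 1\{\lambda>\frac12\})^2\le2\varphi(\lambda)$ and Theorem 1. ∎

**Proof of Corollary 2.** A change of rank gives $\|P_{j+1}-P_j\|=1$. So the first claim follows from Proposition 2 and Theorem 3.

The I-MMSE identity [GSV] and (3) read
$$r\frac d{dr}\mathrm I(X;Y_r)=\mathbb E\operatorname{tr}\mathbf A_r,\qquad r\frac d{dr}\mathbb E\operatorname{tr}\mathbf A_r=2\,\mathbb E\operatorname{tr}(\mathbf A_r-\mathbf A_r^2).$$
Also $0\le\mathbb E\operatorname{tr}\mathbf A_r\le d$, and
$$\big|\lambda-\mathbf 1\{\lambda>\tfrac12\}+(\lambda-\lambda^2)\big|\le8\varphi(\lambda).$$
The error in the second claim is therefore at most $d/2+8\mathcal S([r_0,r_1])$. Theorem 1 concludes. ∎

**Proof of Corollary 3.** By Theorem 3, $\sum_{j\ge0}w_j(x)^2<\infty$ for $\mu$-almost every $x$. By Proposition 2, the rank of $P_j(x)$ is then eventually constant. Let $E_k$ be the Borel set of such $x\in\operatorname{supp}\mu$ with eventual rank $k$.

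For $k\ge1$, define
$$\alpha^k(x,\sigma)=\inf_{c\ge0,\ L}\frac{\|\mu-c\mathcal H^k|_L\|_{B(x,\sigma)}}{\sigma\,\mu(B(x,\sigma))},$$
where $L$ ranges over affine $k$-planes. Theorem I of [ATT] states that $\mu|_E$ is $k$-rectifiable if, at every point of the Borel set $E$,
$$\int_0^1\alpha^k(x,\sigma)^2\frac{d\sigma}\sigma<\infty\qquad\text{and}\qquad\limsup_{\sigma\to0}\frac{\mu(B(x,2\sigma))}{\mu(B(x,\sigma))}<\infty .$$
On $E_k$ we eventually have $D_j\le b_0$, which gives the second condition. By (5) with $M=0$, eventually $\alpha^k(x,\sigma)\le Cw_j(x)$ for $2^{-j-1}<\sigma\le2^{-j}$. This gives the first.

For $k=0$, consider the points of $E_0$ with $w_j\le c$ for all $j\ge n$. Suppose two of them satisfy $2^{-j-2}<|x-x'|\le2^{-j-1}$ for some $j\ge n$. Then (6) with $M=0$ gives $\frac14\le2Cc$, which is false for small $c$. These sets are therefore uniformly separated, and $E_0$ is countable. ∎
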